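\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\vct}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}_T}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
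\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GC}{\eqref{eq:gc}}
\newcommand{\HTN}{\eqref{eq:ht}}

\title{Which Optimizers Are Effective Under Heavy-Tailed Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When gradient noise has only a finite $p$th moment, $p<2$, sign-based optimizers attain the dimension-free $\ell_1$ rate $T^{-(p-1)/(3p-2)}$, and Adam with a shared stabilizer does not. What decides whether an optimizer is effective? We prove that the dimension-free worst case of every bounded coordinatewise optimizer, including AdamW and Lion, is exactly the value of a one-dimensional game. For Lion and for Adam with its usual momentum parameters, the game reduces, up to a factor $O(\log T)$, to the alignment and drift inequalities of the standard descent proof. A scalar counterexample to that proof therefore yields a hard objective. We then show that Adam's obstruction is not specific to the second moment. Up to a logarithm, the minimax rate over all optimizers that distinguish coordinates only by gradient magnitudes is $T^{-(p-1)/(2p)}$. One convex quadratic stalls all of them, and a new scale-free accumulator attains the rate for every $p\in(1,2]$.
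\end{abstract}

\section{Introduction}

Stochastic gradients in deep learning, and in language modeling in particular, have heavy tails~\citep{simsekli2019,zhang2020}. This has moved the theory of optimizers from bounded variance to a bounded $p$th moment with $p\in(1,2]$. In that model, \citet{yu2026sign} prove that SignSGD with momentum and Lion~\citep{chen2023} converge in the $\ell_1$ norm at the rate $T^{-(p-1)/(3p-2)}$, with no dependence on the dimension. \citet{yu2026open} ask whether AdamW~\citep{kingma2015,loshchilov2019} can do the same. They trace the difficulty to the alignment between the gradient and the update, and they point to the second-moment accumulator as the likely cause.

Answers are now known for several individual optimizers. \citet{liu2026} analyzes AdaGrad for $p>4/3$, \citet{kim2026} gives a lower bound in terms of Adam's second-moment memory, and \citet{jin2026} find the fixed-dimension rates of Adam with $\beta_2=1-1/T$. The closest work is by \citet{kimfan2026}. For batch size one and no weight decay, they prove an $\Omega(T^{-(p-1)/(2p)})$ lower bound for Adam with a shared stabilizer $\eps_t$. They also recover the sign rate when each coordinate receives a stabilizer tuned to its own noise and curvature. Each of these results concerns one update formula. They leave open what governs the rate of a general optimizer, and whether a better accumulator could repair Adam without coordinatewise prior knowledge.

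We address both questions. Theorem~\ref{thm:exact} reduces the worst case of any bounded coordinatewise optimizer, over all dimensions, objectives and oracles, to a scalar problem with $O(T^3)$ moment constraints. The reduction loses nothing, not even a constant. Theorem~\ref{thm:align} deduces that the alignment approach of \citet{yu2026open} is complete up to a logarithm for Lion and for Adam with its usual momentum parameters. Theorems~\ref{thm:lower} and~\ref{thm:upper} then determine the best rate that any redesign of Adam's magnitude accumulator can achieve.

The reduction belongs to the performance estimation approach~\citep{drori2014,taylor2017}. Stochastic versions of that approach have been developed for methods that are linear in the gradients~\citep{taylor2019,rubbens2025}, where the tight formulations have size exponential in $T$. We allow nonlinear updates and infinite variance. Our main observation is that, once the dimension is free, the interpolation conditions need only hold on average over two runs with a common past.

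\section{Setup}\label{sec:setup}

Fix $p\in(1,2]$ and write $\alpha=(p-1)/p$. A method starts at $\x_1=\mathbf 0$ and at step $t$ receives the average $\g_t$ of $B$ conditionally independent samples $\g_t^b$. We use the clean specialization of \citet{yu2026open}. With $D=\diag(\bL)\succ0$, the objective $f:\R^d\to\R$ and the oracle satisfy
\begin{gather*}
\tag{GC}\label{eq:gc}
\norm{\nabla f(\x')-\nabla f(\x)}_{D^{-1}}\le\norm{\x'-\x}_D\quad\text{for all }\x,\x',\\
\tag{HT}\label{eq:ht}
\E[\g_t^b\mid\F_{t-1}]=\nabla f(\x_t),\qquad
\E\bigl[|g_{t,i}^b-\nabla_if(\x_t)|^p\mid\F_{t-1}\bigr]\le\sigma_i^p\quad\text{for all }i\in[d].
\end{gather*}
Given $\Delta,L,\sigma>0$, let $\mathcal P$ contain all such instances, in all dimensions, with $f(\x_1)-\inf f\le\Delta$, $\norm{\bL}_1\le L$, $\bsigma>\mathbf 0$ and $\norm{\bsigma}_1\le\sigma$. The \emph{risk} of a method is
\[
\Risk=\sup_{\mathcal P}\ \frac1T\sum_{t=1}^T\E\norm{\nabla f(\x_t)}_1 .
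\]
We call a method \emph{effective} if, in the noise-dominated regime, it matches the sign-based benchmark
\begin{equation}\label{eq:target}
\Risk=O\Bigl((\Delta L)^{\frac{p-1}{3p-2}}\,\sigma^{\frac p{3p-2}}\,(BT)^{-\frac{p-1}{3p-2}}\Bigr).
\end{equation}
AdamW starts from $\m_0=\vct_0=\mathbf 0$ and, with the convention $0/0=0$, iterates
\[
\m_t=\beta_1\m_{t-1}+(1-\beta_1)\g_t,\quad
\vct_t=\beta_2\vct_{t-1}+(1-\beta_2)\g_t^2,\quad
\x_{t+1}=(1-\eta_t\lambda)\x_t-\frac{\eta_t\m_t}{\sqrt{\vct_t}+\eps_t}.
\]
For $\beta_1^2<\beta_2<1$, Cauchy--Schwarz gives $|m_{t,i}|/\sqrt{v_{t,i}}\le C_\beta=(1-\beta_1)/\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}$~\citep{yu2026open}.

A \emph{coordinatewise rule} is a sequence of bounded Borel maps $\Phi_t:\R^t\to\R$. In dimension $d$ it sets
\[
x_{t+1,i}=\Phi_t(d\,g_{1,i},\dots,d\,g_{t,i}).
\]
The maps may depend on $p,\Delta,L,\sigma$ and $T$. The factor $d$ puts an average coordinate on the scale of the budgets. It has no effect on \emph{scale-invariant} rules such as Lion, SignSGD with momentum, and AdamW with $\eps_t=0$. In general it corresponds to a stabilizer $\eps_t=\bar\eps_t/d$. Deterministic schedules, bias correction and weight decay are all allowed.

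\begin{remark}
Our lower bounds also apply to the general model of \citet{yu2026open}, which contains $\mathcal P$. Our equalities and upper bounds concern $\mathcal P$ only.
\end{remark}

\section{The Alignment Game}\label{sec:game}

In this section $B=1$. A convergence proof for a coordinatewise rule usually sums one scalar inequality over the coordinates. We show that this reduction can be reversed. All proofs are in Appendix~\ref{app}.

\paragraph{Strategies.}
Let $U_0,U_1,\dots,U_T$ be independent seeds, where $U_0$ takes finitely many values and the others are uniform on $[0,1]$. A \emph{strategy} specifies the law of $U_0$, a curvature $\ell=\ell(U_0)>0$, a noise level $s=s(U_0)\ge0$, and scalar inputs $g_t=g_t(U_0,\dots,U_t)$. We require that $h_t=\E[g_t\mid U_0,\dots,U_{t-1}]$ be bounded and that
\[
\E\bigl[|g_t-h_t|^p\mid U_0,\dots,U_{t-1}\bigr]\le s^p .
\]
The rule answers with $x_1=0$ and $x_{t+1}=\Phi_t(g_1,\dots,g_t)$. The \emph{payoff} is $T^{-1}\sum_t\E|h_t|$. No objective function is involved, and $h_t$ need not be a function of $x_t$.

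For $t,t'\in[T]$ and $1\le k\le\min\{t,t'\}$, let $(x',h')$ come from a second run that keeps $U_0,\dots,U_{k-1}$ and draws the other seeds afresh. Define the cost
\[
C_{t,t',k}=\E\left[\frac12(h_t+h'_{t'})(x_t-x'_{t'})+\frac{(h_t-h'_{t'})^2}{4\ell}-\frac\ell4(x_t-x'_{t'})^2\right].
\]
A strategy is \emph{feasible} if $\E\ell\le L$, $\E s\le\sigma$, and there are numbers $F_1,\dots,F_T$ with
\begin{equation}\label{eq:feasible}
F_1\le\Delta,\qquad F_t\ge\E\frac{h_t^2}{2\ell},\qquad F_t-F_{t'}\ge C_{t,t',k}\qquad\text{for all }t,t',k .
\end{equation}

\begin{theorem}[The worst case is a scalar game]\label{thm:exact}
For every coordinatewise rule, $\Risk$ equals the supremum of the payoff over feasible strategies. Moreover, for every feasible strategy with $\E s<\sigma$ and every $\delta\in(0,1)$, there is an instance in $\mathcal P$ on which, with probability at least $1-\delta$,
\[
\norm{\nabla f(\x_t)}_1=\E|h_t|\qquad\text{for all }t\in[T].
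\]
\end{theorem}

The difficulty is that $f$ must be fixed before the noise is drawn, so it has to agree with exponentially many trajectories at once. We arrange the coordinates so that every pair of trajectories reproduces, as a sum over coordinates, one of the expectations $C_{t,t',k}$.

For common optimizers the second run can be removed. Write $u_t=x_t-x_{t+1}$. Call a rule \emph{$(\gamma,\nu)$-responsive}, with $\gamma>0$ and $\nu\in(0,1]$, if $|u_t|\le\gamma$ for all inputs and if, for every sign sequence $(\zeta_t)$, the inputs $g_t=\zeta_tK^t$ give $u_t\to\nu\gamma\zeta_t$ as $K\to\infty$. With a constant learning rate $\eta$ and no weight decay, Lion, SignSGD with momentum and AdaGrad are $(\eta,1)$-responsive. AdamW is then responsive for every stabilizer schedule, with
\[
\gamma=\eta C_\beta,\qquad \nu^2=1-\beta_1^2/\beta_2 .
\]
In particular $\nu^2>0.14$ when $\beta_1=0.9$ and $\beta_2\ge0.95$.

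\begin{theorem}[Alignment is necessary and sufficient]\label{thm:align}
For a $(\gamma,\nu)$-responsive rule, let $\mathcal A_T$ be the supremum of the payoff over strategies with $\E\ell\le L$, $\E s\le\sigma$, and
\begin{align}
\sum_{r<t}\E[h_ru_r]+\E\frac{h_t^2}{2\ell}&\le\Delta+\frac{L\gamma^2}2(t-1)&&(t\le T),\tag{A}\label{eq:A}\\
\E\frac{(h_{t+1}-h_t)^2}{\ell}&\le L\gamma^2&&(t<T).\tag{D}\label{eq:D}
\end{align}
Then
\[
\frac{\nu^2}{400\log_2(2T)}\,\mathcal A_T\le\Risk\le\mathcal A_T .
\]
\end{theorem}

Inequality \eqref{eq:A} is the summed descent lemma, and \eqref{eq:D} bounds the gradient drift in one step. They contain all the information about $f$ that \citet{yu2026open} use for their weighted-metric benchmark. The upper bound on $\Risk$ is thus the usual argument. The lower bound says that \textbf{no finer use of smoothness can improve on that argument by more than $O(\nu^{-2}\log T)$.} Any scalar process with large gradients and small cumulative alignment that obeys \eqref{eq:D} gives a hard objective, even if the process reacts to its own past noise.

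\begin{remark}
As an example, take AdaGrad with $g_t=h_t=\mu=\sqrt{2\Delta L/5}$ and $\ell=L$. Then $\sum_{r<t}h_ru_r\le2\mu\eta\sqrt{t-1}\le L\eta^2(t-1)/2+2\mu^2/L$, so \eqref{eq:A} holds. Hence $\Risk=\Omega(\sqrt{\Delta L}/\log(2T))$ for every $\eta$. The logarithm of the inverse stabilizer in analyses such as that of \citet{liu2026} therefore cannot be dropped. The instances behind Theorems~\ref{thm:exact} and~\ref{thm:align} have very large dimension, and those of Theorem~\ref{thm:align} use geometrically growing inputs. The two theorems describe guarantees that are fully independent of $d$.
\end{remark}

\section{Barriers for the Adam Family}\label{sec:barrier}

We now ask which optimizers can have small risk, and we allow any batch size. Two coordinates $i,j$ are \emph{tied at time $t$} if $|g_{r,i}|=|g_{r,j}|$ for all $r\le t$. By analogy with zero-respecting algorithms~\citep{carmon2020}, call a method \emph{magnitude-respecting} if
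\begin{equation*}\tag{M}\label{eq:M}
\x_{t+1}=\sum_{r\le t}\mathbf w_{t,r}\odot\g_r,\qquad
w_{t,r,i}=w_{t,r,j}\ \text{ whenever $i,j$ are tied at time $t$}.
\end{equation*}
The weights are otherwise arbitrary. They may be random or negative, and may depend on $d$, on $f$ and on the whole history.

The vectors of the form \eqref{eq:M} make up a subspace that grows with $t$ and contains $\g_t$. It is closed under multiplying each coordinate by a common function of its past magnitudes. So \eqref{eq:M} holds for AdamW with any scalar schedules and any weight decay, and for AdaGrad, RMSProp, AMSGrad and AdaMax. It holds for accumulators built from any moment, quantile or memory kernel of the magnitudes, with momentum before or after the division. It survives global clipping of $\g_t$, coordinatewise clipping of $\g_t$ at thresholds learned from magnitudes, scalar normalization of the update, and iterate averaging. It does not cover Lion, sign-dependent denominators, box projections, or the stabilizers of \citet{kimfan2026}.

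\begin{theorem}[One quadratic stalls the whole family]\label{thm:lower}
Let $B,T\ge1$ and
\[
\mu=\min\Bigl\{\sqrt{\Delta L},\ \tfrac1{36}\,\sigma B^{-\alpha}T^{-\alpha/2}\Bigr\}.
\]
There is an instance in $\mathcal P$, with a convex quadratic objective and additive noise that is i.i.d.\ within each batch, such that every magnitude-respecting method satisfies, with probability at least $1/2$,
\[
f(\x_t)=f(\x_1)\quad\text{and}\quad\norm{\nabla f(\x_t)}_1=\mu\qquad\text{for all }t\in[T].
\]
For $B=1$, the noise is i.i.d.\ across steps and $d\le T^\alpha+1$.
\end{theorem}

The construction builds on \citet{kimfan2026}. They introduced a control coordinate whose wrong-sign observations offset the progress of the other coordinates, and obtained this exponent for Adam. We replace their estimate on Adam's recursion by an exact cancellation inside each group of tied coordinates. This makes the instance independent of the method and gives the dependence on $B$. For $B=1$, all observed entries have the same magnitude on the stalling event. No outlier enters the accumulator, so no treatment of observed outliers can help.

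The next result shows that the exponent is the right one for the family. In each coordinate, start from $V_0=0$ and $c_1=1/T$, and set
\begin{equation}\label{eq:alg}
V_t=V_{t-1}+|g_t|^p,\quad
u_t=\Bigl(\frac{c_t}{V_t}\Bigr)^{1/p}g_t,\quad
c_{t+1}=c_t-|u_t|^p+\frac1T,\quad
x_{t+1}=x_t-\eta u_t,
\end{equation}
with $u_t=0$ if $V_t=0$. This method is magnitude-respecting. Accumulators with powers other than two go back to \citet{kingma2015}. The new ingredient is the budget $c_t$, which receives $1/T$ per step and pays for each update. It enforces $\sum_t|u_t|^p\le1$ on every path, and so removes the failure of AdaGrad seen in Section~\ref{sec:game}.

\begin{theorem}[A matching accumulator]\label{thm:upper}
For all $p\in(1,2]$, $B,T\ge1$ and $\eta>0$, the method \eqref{eq:alg} satisfies
\[
\Risk\le\frac6\alpha\left(\frac\Delta\eta+\frac{\eta L}2+18\,\sigma B^{-\alpha}\log^\alpha(eT)\right)T^{-\alpha/2}.
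\]
\end{theorem}

The method uses $p$ and $T$, but no stabilizer and no knowledge of $\bsigma$. Take $\eta=\sqrt{2\Delta/L}$, and note that staying at $\x_1$ has risk at most $\sqrt{2\Delta L}$. Whenever $\Delta L\le\sigma^2B^{-2\alpha}$, the two theorems give
\[
\inf_{\text{magnitude-respecting}}\Risk\asymp\min\Bigl\{\sqrt{\Delta L},\ \sigma B^{-\frac{p-1}p}\,T^{-\frac{p-1}{2p}}\Bigr\}
\]
up to a factor $O_p(\log^\alpha(eT))$. For arbitrary fixed $\Delta,L,\sigma,B$, the exponent in $T$ is again $(p-1)/(2p)$.

The gap to \eqref{eq:target} is largest when the initial gradient is close to the target accuracy $\epsilon$. For $B=1$, $\epsilon\le\sigma$ and $\Delta L=16\epsilon^2$, sign-based methods need $O((\sigma/\epsilon)^{1/\alpha})$ samples, while every magnitude-respecting method needs $\Omega((\sigma/\epsilon)^{2/\alpha})$. This quadratic gap is present even at $p=2$. For fixed $\Delta,L,\sigma$ and a sample budget $N=BT$, Theorem~\ref{thm:lower} rules out \eqref{eq:target} unless $B=\Omega(N^{(2-p)/(3p-2)})$.

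Our last result identifies the missing property without assuming \eqref{eq:M}. For a scale-invariant coordinatewise rule, let $\varrho_t(\theta)=-\E x_t$ be the mean distance traveled when the inputs are i.i.d.\ signs with mean $\theta$.

\begin{proposition}[Saturation is necessary]\label{prop:sat}
Let $B=1$, let $\theta\in(0,1)$ be rational, and let $\kappa>0$. If a scale-invariant coordinatewise rule has $\varrho_t(\theta)\le\kappa\,\varrho_t(1)$ for all $t\le T$, then
\[
\Risk\ge\frac12\min\Bigl\{\sqrt{\Delta L},\ \frac{\sigma}{\theta^{-1}+8\kappa T^\alpha}\Bigr\}.
\]
\end{proposition}

Take $\Delta=L=\sigma=1$, and let $\theta$ be a sufficiently large constant multiple of the rate \eqref{eq:target}. An effective rule must then have $\kappa\ge T^{-\alpha}/(8\theta)=\Omega(\theta^{2(p-1)/p})$. Adam has $\varrho_t(\theta)=\theta\varrho_t(1)$, which passes this test only at $p=2$. For $p<2$, weak signals must be amplified relative to strong ones, as happens when the sign is taken after averaging.

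Some gaps remain. We do not know whether the logarithms in Theorems~\ref{thm:align} and~\ref{thm:upper} are necessary. Theorem~\ref{thm:align} weakens as $\beta_1^2/\beta_2\to1$, although Theorem~\ref{thm:exact} stays exact. Theorems~\ref{thm:lower} and~\ref{thm:upper} do not match in their dependence on $\Delta L$ when $\Delta L\gg\sigma^2B^{-2\alpha}$.

\appendix

\section{Derivations Behind the Game and the Barriers}\label{app}

We first record two known tools.

\paragraph{Interpolation.}
Let $D\succ0$ and let $(\bX_a,\bH_a,f_a)_a$ be a finite family. There is a differentiable $f\ge0$ satisfying \GC{} with $f(\bX_a)=f_a$ and $\nabla f(\bX_a)=\bH_a$ if and only if, for all $a,b$,
\begin{equation}\label{eq:interp}
\begin{aligned}
f_a&\ge\tfrac12\norm{\bH_a}_{D^{-1}}^2,\\
f_a-f_b&\ge\tfrac12\ip{\bH_a+\bH_b}{\bX_a-\bX_b}+\tfrac14\norm{\bH_a-\bH_b}_{D^{-1}}^2-\tfrac14\norm{\bX_a-\bX_b}_D^2 .
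\end{aligned}
\end{equation}
After the change of variables $\x\mapsto D^{1/2}\x$, the second line is the smooth interpolation condition of \citet[Theorem~3.10]{taylor2017}. \citet[Theorem~7]{drori2020} show that the interpolant can be chosen with minimum $\min_a(f_a-\frac12\norm{\bH_a}_{D^{-1}}^2)$. The first line is necessary by the descent lemma.

\paragraph{Rare corrections.}
The following device is standard in heavy-tailed lower bounds~\citep{zhang2020,kimfan2026}. Let $\bY$ be a random vector, which we call the \emph{visible} gradient, and let $\h$ be fixed. For an independent $J\sim\mathrm{Bernoulli}(q)$, set $\g=\bY+J(\h-\E\bY)/q$. Then $\E\g=\h$, and $\g=\bY$ when $J=0$. Since $\g-\h=(\bY-\E\bY)+(J/q-1)(\h-\E\bY)$ and $\norm{J/q}_{L^p}=q^{-\alpha}$,
\begin{equation}\label{eq:rare}
\norm{g_i-h_i}_{L^p}\le\norm{Y_i-\E Y_i}_{L^p}+2q^{-\alpha}\abs{h_i-\E Y_i}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:exact}.}
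\emph{From an instance to a strategy.}
Take an instance in $\mathcal P$. By the tower property, \HTN{} holds for the natural filtration of $(\g_t)$. Generate $\g_t$ from its conditional law given $\g_1,\dots,\g_{t-1}$ using the seed $U_t$. Let $U_0=i$ be uniform on $[d]$, and put
\[
\ell=dL_i,\qquad s=d\sigma_i,\qquad g_t=d\,g_{t,i},\qquad F_t=\E f(\x_t)-\inf f .
\]
Then $x_t=x_{t,i}$ and $h_t=d\,\nabla_if(\x_t)$. These are bounded because the rule is bounded. Apply \eqref{eq:interp} to $f-\inf f$ at the points $\x_t$ and $\x'_{t'}$ of the two runs, and take expectations. This gives \eqref{eq:feasible}. The payoff is $T^{-1}\sum_t\E\norm{\nabla f(\x_t)}_1$.

\emph{From a strategy to an instance.}
Strategies can be mixed by including the choice in $U_0$, and all the expectations above are linear under mixing. Call a strategy \emph{idle} if $g_t=h_t=s=0$. Its costs are nonpositive. Mix a feasible strategy with an idle one that has $\ell=L$, giving the latter weight $\delta$, and multiply each $F_t$ by $1-\delta$. The result is feasible, has $\E s<\sigma$, and keeps a fraction $1-\delta$ of the payoff. It therefore suffices to prove the last claim of the theorem. Fix a feasible strategy with $\E s<\sigma$. Let $q=\delta/T$, and choose $\tau>0$ with $\E s+(2+2q^{-\alpha})\tau<\sigma$.

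\emph{Step 1: a labeled tree.}
Consider a tree with levels $1,\dots,T$ in which each node at level $t<T$ has $M_t$ children. A random labeling $\omega$ assigns independent seeds to the nodes: a copy of $U_0$ to the root, and a copy of $U_t$ to each node at level $t+1$. For a node $a$ at level $t$, run the strategy on the labels along the path to $a$, and call the resulting values of $x_t$ and $h_t$ by $x_a(\omega)$ and $h_a(\omega)$. Its $j$th child likewise determines an input $g_{aj}(\omega)$. If $a,b$ lie at levels $t,t'$ and their last common ancestor lies at level $k$, then
\begin{equation}\label{eq:pair}
(\ell,x_a,h_a,x_b,h_b)\ \text{ has the law of }\ (\ell,x_t,h_t,x'_{t'},h'_{t'})\ \text{ in the definition of }C_{t,t',k}.
\end{equation}
With maxima over the nodes $a$ at all levels $t<T$, define
\[
e(\omega)=\max_a\Bigl|\frac1{M_t}\sum_jg_{aj}-h_a\Bigr|,\qquad
\hat s(\omega)=\max_a\Bigl(\frac1{M_t}\sum_j|g_{aj}-h_a|^p\Bigr)^{1/p}.
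\]
Given the path to $a$, the variables $g_{aj}-h_a$ are i.i.d.\ and centered, with $p$th moment at most $s^p$. Apply the $L^1$ law of large numbers conditionally, and then dominated convergence. As $M_t\to\infty$, the term of $a$ in $e$ tends to zero in expectation, and so does the excess over $s$ of its term in $\hat s$. The number of nodes at level $t$ depends only on $M_1,\dots,M_{t-1}$. Choosing $M_1,M_2,\dots$ in this order, we can thus ensure
\[
\E e\le\tau,\qquad \E\hat s\le\E s+\tau .
\]

\emph{Step 2: finitely many labelings.}
For finitely many integrable functions on a probability space, some finitely supported probability measure gives each of them the same expectation~\citep{richter1957}. Apply this to $\ell$, $e$, $\hat s$, all $|h_a|$, all $h_a^2/\ell$, and the cost integrands of all pairs $(a,b)$. We obtain a finite set of labelings $\omega$ with weights $\pi_\omega>0$. For large $d$, choose integers $n_\omega\ge1$ with $\sum_\omega n_\omega=d$ and $n_\omega/d\to\pi_\omega$. Give the labeling $\omega$ to $n_\omega$ coordinates, and give each such coordinate $i$ the weight $w_i=\pi_\omega/n_\omega$.

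\emph{Step 3: the objective.}
For a coordinate $i$ with labeling $\omega$ and a node $a$ at level $t$, put
\[
L_i=w_i\ell(\omega),\qquad X_{a,i}=x_a(\omega),\qquad H_{a,i}=w_ih_a(\omega),\qquad f_a=F_t .
\]
By \eqref{eq:pair} and Step~2, the right sides of \eqref{eq:interp} equal $\E[h_t^2/(2\ell)]$ and $C_{t,t',k}$. Hence \eqref{eq:feasible} yields an interpolant $f\ge0$ that satisfies \GC. It has $f(\mathbf 0)=F_1\le\Delta$, $\norm{\bL}_1=\E\ell\le L$, and $\norm{\nabla f(\bX_a)}_1=\E|h_t|$ for every node $a$ at level $t$.

\emph{Step 4: the oracle.}
The oracle starts at the root. At a node $a$ of level $t<T$, it moves to a uniformly random child $j$ and takes $Y_i=g_{aj}(\omega)/d$ as the visible gradient. It returns the rare correction of $\bY$ with mean $\bH_a$ and probability $q$. After the first step with $J=1$, and at step $T$, it returns exact gradients. As long as $J=0$, the definition of the rule gives $\x_t=\bX_a$, so the oracle is unbiased. By \eqref{eq:rare}, it satisfies \HTN{} with
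\[
\sigma_i=\frac{\hat s(\omega)+(1+2q^{-\alpha})e(\omega)}d+2q^{-\alpha}\Bigl|w_i-\frac1d\Bigr|\max_a|h_a(\omega)| .
\]
The sum of $|w_i-1/d|$ over the copies of $\omega$ is $|\pi_\omega-n_\omega/d|\to0$. Therefore
\[
\limsup_{d\to\infty}\norm{\bsigma}_1\le\E s+(2+2q^{-\alpha})\tau<\sigma ,
\]
and the slack lets us make every $\sigma_i$ positive. For large $d$ the instance lies in $\mathcal P$. With probability at least $1-Tq=1-\delta$, all its iterates stay on the tree. \qed

\paragraph{Proof of Theorem~\ref{thm:align}.}
Consider the strategy extracted from an instance in the previous proof. Since $\norm{\x_{t+1}-\x_t}_D^2\le L\gamma^2$, condition \GC{} gives \eqref{eq:D}. The descent lemma and $f(\x_t)-\inf f\ge\frac12\norm{\nabla f(\x_t)}_{D^{-1}}^2$ give \eqref{eq:A}. Thus $\Risk\le\mathcal A_T$.

Conversely, take a strategy admitted in the definition of $\mathcal A_T$, and set
\[
G_t=-\sum_{r<t}\E[h_ru_r],\qquad F_t=\Delta+G_t+\tfrac12L\gamma^2(t-1).
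\]
By \eqref{eq:A}, the first two conditions of \eqref{eq:feasible} hold. We bound the violation of the third, and then cancel it with an auxiliary strategy.

\emph{Step 1: the violation is quadratic in the tree distance.}
Fix $t,t',k$ and let $m=t+t'-2k$. Write $\norm{Z}_*^2=\E[Z^2/\ell]$ and $\bar h=(h_t+h'_{t'})/2$. The chain $h_t,\dots,h_k=h'_k,\dots,h'_{t'}$ has $m$ links, each of norm at most $\gamma\sqrt L$ by \eqref{eq:D}. So $\norm{h_t-h'_{t'}}_*\le m\gamma\sqrt L$, and each element of the chain is within $m\gamma\sqrt L/2$ of $\bar h$. Now
\[
x_t-x'_{t'}=-\sum_{r=k}^{t-1}u_r+\sum_{r=k}^{t'-1}u'_r,\qquad \E[\ell u_r^2]\le L\gamma^2 .
\]
Multiply this identity by $\bar h$, and in each of the $m$ terms replace $\bar h$ by $h_r$ or $h'_r$. Cauchy--Schwarz gives $\E[\bar h(x_t-x'_{t'})]\le G_t-G_{t'}+m^2L\gamma^2/2$. Since $|t-t'|\le m\le m^2$,
\begin{equation}\label{eq:violation}
C_{t,t',k}\le G_t-G_{t'}+\tfrac34m^2L\gamma^2\le F_t-F_{t'}+\tfrac54m^2L\gamma^2 .
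\end{equation}

\emph{Step 2: an auxiliary strategy that separates the runs.}
We use a randomized form of the embedding of trees into Hilbert space by \citet{bourgain1986}. The use of noise to keep iterates apart also appears in \citet{drori2020}. Let $N=\lfloor\log_2T\rfloor+1$, and let $U_0$ select a block length $b$ uniformly from $\{1,2,4,\dots,2^{N-1}\}$. Cut time into consecutive blocks of length $b$. Let $\zeta_r$ be constant on each block and equal to a fair sign drawn from the seed of the block's first step. Put $S_t=\sum_{r<t}\zeta_r$.

Suppose $m\ge1$ and, by symmetry, $t\ge t'$. Then $n=t-k\ge m/2$. Let $b$ be the largest power of two with $2b-1\le n$, so that $b>n/4\ge m/8$. With probability $1/N$ this length is selected. The steps $k,\dots,t-1$ then contain a full block. Its sign is independent of all other signs in both runs and enters $S_t$ with coefficient $b$. Hence
\[
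\E(S_t-S'_{t'})^2\ge\frac{b^2}N>\frac{m^2}{64N}.
\]
Use the inputs $g_r=\zeta_rK^r(1-J_r/q)$ with fresh $J_r\sim\mathrm{Bernoulli}(q)$. They have $h_r=0$, and $s=K^T/q$ is a valid noise level. Let $K\to\infty$ and $q\to0$. By responsiveness and boundedness, $\E(x_t-x'_{t'})^2\to\nu^2\gamma^2\E(S_t-S'_{t'})^2$. We may therefore fix $K$ and $q$ so that, for all $t,t',k$,
\begin{equation}\label{eq:separate}
\E(x_t-x'_{t'})^2\ge\frac{\nu^2\gamma^2m^2}{64N}.
\end{equation}

\emph{Step 3: mixing.}
Let $\kappa=\nu^2/(400N)$. Play the given strategy with probability $\kappa$. Play the auxiliary strategy with a small probability $\tau$ and with $\ell=4L/(5\tau)$. Otherwise play an idle strategy with $\ell=L/10$. Then $\E\ell\le L$, and $\E s\le\kappa\sigma+\tau K^T/q\le\sigma$ for small $\tau$. By \eqref{eq:violation} and \eqref{eq:separate}, each cost of the mixture is at most
\[
\kappa(F_t-F_{t'})+\frac54\kappa m^2L\gamma^2-\frac L5\cdot\frac{\nu^2\gamma^2m^2}{64N}=\kappa(F_t-F_{t'}).
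\]
So the mixture is feasible with the numbers $\kappa F_t$. Its payoff is $\kappa$ times the original payoff. Theorem~\ref{thm:exact} and $N\le\log_2(2T)$ finish the proof. \qed

\paragraph{A rank-one objective.}
The next two proofs share the following instance. Let $0<\norm{\h}_1\le\sqrt{\Delta L}$ and $f(\x)=\phi(\ip\h\x)$, where
\[
\phi(z)=z+\frac{z^2}{4\Delta}\qquad\text{or}\qquad\phi(z)=z+\frac{\min\{z,0\}^2}{4\Delta}.
\]
In both cases $f(\mathbf 0)-\inf f=\Delta$, and $\phi'$ is $1/(2\Delta)$-Lipschitz. Take $L_i=\norm{\h}_1|h_i|/(2\Delta)+L/(2d)$. Then $\norm{\bL}_1\le L$ and $\norm{\h}_{D^{-1}}^2\le2\Delta$, which gives \GC.

For each sample, independently draw a visible vector $\bY_t$ and its rare correction $\g$, with mean $\h$ and $q=1/(4BT)$. Return $\nabla f(\x_t)+\g-\h$. By \eqref{eq:rare}, \HTN{} holds with
\begin{equation}\label{eq:budget}
\sigma_i=\max_t\norm{Y_{t,i}-\E Y_{t,i}}_{L^p}+4(BT)^\alpha\max_t\abs{h_i-\E Y_{t,i}},
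\end{equation}
or with any larger values. With probability at least $3/4$, no correction occurs during the run. On that event, every sample equals its visible vector as long as $\nabla f(\x_t)=\h$.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Use the quadratic $\phi$, and let $\bar\bY_t$ be the batch average of the visible vectors. Group the coordinates by the sequence $(|\bar Y_{t,i}|)_{t\le T}$. Suppose that no correction occurs and that
\begin{equation}\label{eq:cancel}
\sum_{i\in I}h_i\bar Y_{t,i}=0\qquad\text{for every group $I$ and every }t\le T .
\end{equation}
If $\ip\h{\x_r}=0$ for all $r\le t$, then $\nabla f(\x_r)=\h$ and $\g_r=\bar\bY_r$ for all $r\le t$. The weights in \eqref{eq:M} are then constant on each group, so $\ip\h{\x_{t+1}}=0$. By induction, $f(\x_t)=f(\x_1)$ and $\nabla f(\x_t)=\h$ throughout. It remains to arrange \eqref{eq:cancel} with probability at least $3/4$, together with $\norm{\bsigma}_1\le\sigma$. In both cases below, the scale $a>0$ is chosen so that $\norm\h_1=\mu$.

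\emph{Batch size one.}
Let $k=\lfloor T^{\alpha/2}\rfloor$ and $d=k^2+1$. Let $\bm\zeta$ be uniform among the vectors in $\{\pm1\}^{k^2}$ with sum $k$. Such vectors exist because $k^2$ and $k$ have the same parity. Put
\[
\bY_t=a\,(1,\bm\zeta),\qquad \h=a\,(-1,1/k,\dots,1/k).
\]
There is one group, and $\ip\h{\bY_t}=a^2(-1+k/k)=0$. The vectors $\h$ and $\E\bY_t$ differ only in the first entry, by $2a$. Since $\mu=a(k+1)\ge aT^{\alpha/2}$, \eqref{eq:budget} gives
\[
\norm{\bsigma}_1\le ak^2+8aT^\alpha\le9\mu T^{\alpha/2}\le\sigma .
\]

\emph{General batch size.}
An average of i.i.d.\ samples no longer has constant magnitude. We first choose a law for which the sign of the batch sum is nearly fair given its magnitude. Let $\theta=T^{-\alpha/2}$. For an integer random variable $Z$, let $\bS=(S_1,\dots,S_T)$ consist of independent sums of $B$ independent copies of $Z$. Let $\psi(j)=\E[\operatorname{sign}S_1\mid|S_1|=j]$ and $\Psi(\m)=\max_t|\psi(m_t)|$. We claim that some finitely supported $Z$ with rational probabilities satisfies
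\begin{equation}\label{eq:Z}
\bar\theta:=B\,\E Z\ge\theta/2,\qquad \E Z^2\le7/B,\qquad \E\Psi(|\bS|)\le\theta .
\end{equation}
Start with $Z=G-G'+P$, where the terms are independent, $G$ and $G'$ are negative binomial with generating function $(2-z)^{-1/B}$, and $P$ is Poisson with mean $\theta/B$. Then $B\,\E Z=\theta$ and $\E Z^2\le6/B$. For $\Pi$ Poisson with mean $\theta$,
\[
\Pr(S_1=j)=\tfrac13\E\,2^{-|j-\Pi|}\in\tfrac13\,2^{-|j|}\,[e^{-\theta/2},e^\theta].
\]
Hence $|\psi|\le\tanh(3\theta/4)\le3\theta/4$. Now approximate the law of $Z$ by finitely supported rational laws, in total variation and in the first two moments. The functions $\psi$ are bounded by one, and they converge pointwise because every limiting probability is positive. So $\E\Psi(|\bS|)$ converges, and \eqref{eq:Z} follows.

Next we build coordinates that reproduce the law of $\bS$ exactly. Write $Z=z(U)$ with $U$ uniform on a cyclic group $\Z_R$. Create $n=R^M$ \emph{signal} coordinates indexed by $\omega\in\Z_R^M$. Each sample draws $(j,r)$ uniformly from $[M]\times\Z_R$ and shows
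\[
Y_{t,\omega}=aB\,z(\omega_j+r).
\]
Each coordinate has the law of $aBZ$, and we set $h_\omega=\E Y_{t,\omega}=a\bar\theta$. If $M\ge2(BT)^2$, the $BT$ indices $j$ are distinct with probability at least $3/4$. On this event, the empirical law of $(\bar Y_{t,\omega})_{t\le T}$ over $\omega$ is exactly the law of $a\bS$.

Finally we add the controls. Choose $K$ with $|S_1|\le K$, and let $\mathcal Y=\{-K,\dots,K\}^T$. Define a measure $\pi$ on $\mathcal Y$ as follows. For each value $\m$ of $|\bS|$ with $\Psi(\m)>0$, spread the mass $\Pr(|\bS|=\m)\Psi(\m)$ according to the law of $(m_t\zeta_t)_t$, where the $\zeta_t$ are independent signs with means $\psi(m_t)/\Psi(\m)$. The total mass is at most $\theta$, and for all $\m$ and $t$,
\[
\sum_{\y:\,|\y|=\m}\pi(\y)\,y_t=\E\bigl[S_t\mathbf 1\{|\bS|=\m\}\bigr].
\]
For each $\y\in\mathcal Y$, add a coordinate with $Y_{t,\y}=ay_t$ and $h_\y=-a\bar\theta n\,\pi(\y)$. In the group with magnitudes $a\m$, the signal coordinates contribute $a^2\bar\theta n\,\E[S_t\mathbf 1\{|\bS|=\m\}]$ to \eqref{eq:cancel}. The controls contribute the opposite amount.

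It remains to check the noise. Since $Z$ is an integer, $\norm{Z-\E Z}_{L^p}\le2(\E Z^2)^{1/p}\le14B^{-1/p}$. Also $\mu\ge a\bar\theta n\ge an\theta/2$. Take $M$ so large that $K|\mathcal Y|\le\theta\bar\theta n$. Then \eqref{eq:budget} gives
\[
\norm{\bsigma}_1\le14anB^\alpha+4(BT)^\alpha\bigl(a\bar\theta n\theta+aK|\mathcal Y|\bigr)
\le\frac{28\mu B^\alpha}\theta+8\mu\theta(BT)^\alpha=36\mu B^\alpha T^{\alpha/2}\le\sigma .
\]
This completes the proof. \qed

\paragraph{Proof of Proposition~\ref{prop:sat}.}
Use the one-sided $\phi$, for which $\nabla f(\x)=\h$ whenever $\ip\h\x\ge0$. Build $n$ signal coordinates as above, with $B=1$ and with $Z$ a sign of mean $\theta$, so that $h_\omega=a\theta$. Take $M\ge2T^2$ large enough that $n\ge1/(\kappa\theta)$. Add one control coordinate with $Y_{t,0}=a$ and $h_0=-\kappa a\theta n$. With probability at least $1/2$, the indices are distinct and no correction occurs. On this event, scale invariance and induction on $t$ give
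\[
\ip\h{\x_t}=a\theta n\bigl(\kappa\varrho_t(1)-\varrho_t(\theta)\bigr)\ge0 .
\]
So the gradient remains $\h$. By \eqref{eq:budget},
\[
\norm{\bsigma}_1\le an+8T^\alpha\kappa a\theta n\le\norm\h_1(\theta^{-1}+8\kappa T^\alpha).
\]
Choose $a$ so that $\norm\h_1$ equals the minimum in the statement. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Fix a coordinate $i$. Write $h_t=\nabla_if(\x_t)$, $\xi_t=g_t-h_t$ and $\E_t=\E[\,\cdot\mid\F_{t-1}]$. For independent centered variables, $\E|\sum_bX_b|^p\le2\sum_b\E|X_b|^p$~\citep{vonbahr1965}. Hence $\E_t|\xi_t|^p\le s^p$ with $s=2\sigma_iB^{-\alpha}$.

Since $|u_t|^p\le c_t$, the recursion \eqref{eq:alg} gives $c_t\ge1/T$. It also gives $c_{t+1}V_t=c_tV_{t-1}+V_t/T$. Therefore
\begin{equation}\label{eq:bucket}
\sum_{t\le T}u_t^2\le\sum_{t\le T}|u_t|^p=1+c_1-c_{T+1}\le1,\qquad
Tc_{t+1}V_t=W_t:=\sum_{r\le t}V_r .
\end{equation}
In particular, the iterates and the true gradients are bounded. With $\Lambda=\log(eT)$, we will prove the scalar alignment inequality
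\begin{equation}\label{eq:scalar}
\frac1T\sum_{t=1}^T\E|h_t|\le\frac6\alpha\,T^{-\alpha/2}\Bigl(\sum_{t=1}^T\E[h_tu_t]+9s\Lambda^\alpha\Bigr).
\end{equation}
By the descent lemma and \eqref{eq:bucket}, the sum of $\E[h_tu_t]$ over all times and coordinates is at most $\Delta/\eta+\eta L/2$. Summing \eqref{eq:scalar} over the coordinates thus proves the theorem.

\emph{Step 1: good and bad times.}
Let $M_t=V_t^{1/p}$, $z_t=g_t/M_t$ and $q_t=\E_t|z_t|^p\le1$. In the spirit of \citet{ward2019}, introduce the predictable proxy $\widetilde M_t=(V_{t-1}+|h_t|^p)^{1/p}$. Minkowski's inequality gives $|\widetilde M_t-M_t|\le|\xi_t|$. Since $g_t=M_tz_t$, $|z_t|\le1$ and $1/\alpha\ge p$, H\"older's inequality yields
\[
\bigl|\widetilde M_t\E_tz_t-h_t\bigr|=\bigl|\E_t[(\widetilde M_t-M_t)z_t]\bigr|\le s\,(\E_t|z_t|^{1/\alpha})^\alpha\le s\,q_t^\alpha .
\]
Call $t$ \emph{good} if $|h_t|>2sq_t^\alpha$, and \emph{bad} otherwise. These events are predictable, and so is $c_t$. At good times,
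\begin{equation}\label{eq:good}
h_t\,\E_tu_t\ge\frac{h_t^2}{2N_t},\qquad\text{where } N_t=c_t^{-1/p}\widetilde M_t>0 .
\end{equation}

\emph{Step 2: bad times cost little.}
At a bad time, $|h_t|\le2s$ and hence $\E_t|g_t|^p\le(3s)^p$. Let $\delta=s/T$. Call $t$ \emph{early} if $M_{t-1}\le\delta$, and \emph{late} otherwise. At an early bad time,
\[
|h_t|\le\E_t|g_t|\le\delta+3s\Pr(|g_t|>\delta\mid\F_{t-1})^\alpha .
\]
At most one early time has $|g_t|>\delta$, so these probabilities have expected sum at most one. At a late bad time $t$, the accumulator $V_t$ is at least $\delta^p$ plus the sum of $|g_r|^p$ over late bad $r\le t$. An integral comparison and Jensen's inequality give
\[
\E\sum_{\text{late bad}}q_t=\E\sum_{\text{late bad}}\frac{|g_t|^p}{V_t}
\le\E\log\Bigl(1+\delta^{-p}\sum_{\text{bad}}|g_t|^p\Bigr)\le\log(1+3^pT^{p+1})\le3\Lambda .
\]
Combining the two cases by Minkowski's inequality,
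\[
\Bigl(\E\sum_{\text{bad}}|h_t|^{1/\alpha}\Bigr)^\alpha\le\delta T^\alpha+3s+2s(3\Lambda)^\alpha\le8s\Lambda^\alpha=:S .
\]
H\"older's inequality and \eqref{eq:bucket} now give $\E\sum_{\text{bad}}|h_tu_t|\le S$. With $Q=\sum_{\text{good}}h_t^2/N_t$, another use of H\"older's inequality and \eqref{eq:good} give
\begin{equation}\label{eq:bad}
\E\sum_{\text{bad}}|h_t|\le ST^{1/p},\qquad \E Q\le2\Bigl(\sum_t\E[h_tu_t]+S\Bigr).
\end{equation}

\emph{Step 3: the denominators are rarely large.}
This step is pathwise, and norms are taken over $t\in[T]$. By \eqref{eq:bucket},
\[
N_t\le T^{1/p}(e_t+|h_t|),\qquad e_t=\bigl(V_{t-1}^2/W_{t-1}\bigr)^{1/p},
\]
with $e_t=0$ if $V_{t-1}=0$. Suppose that $V_t^2/W_t\ge y>0$ at $k$ times $t\le T$. At each of them,
\[
\sqrt{W_t}-\sqrt{W_{t-1}}\ge\frac{V_t}{2\sqrt{W_t}}\ge\frac{\sqrt y}2 .
\]
At the last of them, $k\sqrt y/2\le\sqrt{W_t}\le V_T/\sqrt y$, so $y\le2V_T/k$. Thus the $k$th largest $e_t$ is at most $2M_Tk^{-1/p}$. Let $r=p/(2-p)\in(p,\infty]$. We have $\sum_{k\le T}k^{-1/p}\le T^\alpha/\alpha$ and, for $p<2$, $\sum_kk^{-r/p}\le1/(p-1)\le1/\alpha$. Hence, for all $p\in(1,2]$,
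\[
\norm e_1\le\frac2\alpha T^\alpha M_T,\qquad \norm e_r\le\frac2\alpha M_T .
\]
Let $P=\norm{h\mathbf 1_{\text{good}}}_p$ and $Z=\norm\xi_p+\norm{h\mathbf 1_{\text{bad}}}_p$. Then $M_T\le P+Z$, and so
\[
\norm{N\mathbf 1_{\text{good}}}_1\le\frac3\alpha T(P+Z),\qquad
\norm{N\mathbf 1_{\text{good}}}_r\le\frac3\alpha T^{1/p}(P+Z).
\]

\emph{Step 4: removing the weights.}
Put $X=3T^{1/p}Q/\alpha$. H\"older's inequality with $1/p=1/2+1/(2r)$ gives
\[
P^2\le Q\norm{N\mathbf 1_{\text{good}}}_r\le X(P+Z),
\]
which forces $P\le X+Z$. By Cauchy--Schwarz,
\[
\Bigl(\sum_{\text{good}}|h_t|\Bigr)^2\le Q\norm{N\mathbf 1_{\text{good}}}_1\le T^\alpha X(X+2Z)\le T^\alpha(X+Z)^2 .
\]
Take square roots and then expectations. Using $\E Z\le3sT^{1/p}$ and the first part of \eqref{eq:bad}, we obtain
\[
\frac1T\sum_t\E|h_t|\le T^{-\alpha/2}\Bigl(\frac3\alpha\E Q+3s+S\Bigr).
\]
Finally, insert the second part of \eqref{eq:bad} and use $3s+S\le11s\Lambda^\alpha\le(6/\alpha)s\Lambda^\alpha$. This proves \eqref{eq:scalar}. \qed

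\end{document}
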